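\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\epsilon{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Recurrence Relations with Several Spectral Parameters\\ and Fast Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that recurrence relations give fast and numerically stable transforms
without self-adjointness, without a special choice of points, and with several
spectral parameters. Consider the $n^d$ products of solutions of $d$ linear
recurrences of length $n$ and bounded order, whose coefficients are polynomials
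of bounded degree in the same $d$ complex parameters. Fix any $N$ points at
which the leading coefficients do not vanish. For fixed $d$, and after a
precomputation, any linear combination of the products can be evaluated at
these points with $(n^d+N)\,(\ln(nN/\epsilon))^{O(1)}$ operations on numbers of
$O(\ln(nN/\epsilon))$ bits. Here $\epsilon$ is the precision, relative to the
Euclidean norms of the coefficients and of the function values at each point.
The precomputation is randomized, uses exact arithmetic, and costs $n^dN$
operations up to logarithmic factors. As a consequence, right-definite
multiparameter problems for symmetric three-term recurrences have analysis and
synthesis of nearly linear cost. An extension to analytic coefficients, for
which we do not bound the precomputation, evaluates series of the first $n^2$
Dirichlet eigenfunctions of an ellipse on an $n\times n$ elliptic grid at a
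cost nearly linear in $n^2$. The proofs rest on a covering of algebraic
varieties by their osculating spaces.
\end{abstract}

\section{Introduction}

The Fast Fourier Transform is the model for a large family of algorithms which
compute sums
\begin{equation}
\label{transform}
\alpha_j=\sum_k \beta_k\,f_k(x_j),\qquad j=1,\dots,N,
\end{equation}
in little more time than it takes to read the coefficients $\beta_k$ and write
the values $\alpha_j$. Tygert~\cite{tygert} gave such algorithms for functions
$f_k$ obeying a symmetric three-term recurrence. He observed that, at suitable
points $x_j$, the matrix $U$ with the entries
\begin{equation}
\label{normalized}
U_{k,j}=\frac{f_k(x_j)}{S_j},\qquad
S_j=\Bigl(\sum_k |f_k(x_j)|^2\Bigr)^{1/2},
\end{equation}
consists of eigenvectors of a self-adjoint tridiagonal matrix. The
divide-and-conquer method of Gu and Eisenstat~\cite{gu-eisenstat} then applies
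$U$ and $U^\T$ rapidly.

That argument needs the point $x$ to enter the recurrence through a single
eigenvalue. Separation of variables, however, ordinarily produces $d$
recurrences, each of which contains all $d$ separation constants. On an
ellipse, for example, both factors of an eigenfunction depend on both
constants. The transform is then not a Kronecker product of one-dimensional
transforms. Nor is the underlying matrix tridiagonal: cutting an $n\times n$
grid in half is a modification of rank $n$. We therefore ask whether the
recurrences alone suffice for a fast and stable transform.

They do, if a precomputation is allowed. For $i=1,\dots,d$, consider the
recurrence
\begin{equation}
\label{recurrence}
a^i_k(z)\,w^i_{k+1}=M^i_k(z)\,w^i_k,\qquad k=0,\dots,n-2,
\end{equation}
where $w^i_k\in\C^b$, and where the scalars $a^i_k$ and the entries of the
$b\times b$ matrices $M^i_k$ are polynomials of degree at most $g$ in
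$z\in\C^d$. Let $x_1,\dots,x_N\in\C^d$ be points at which no $a^i_k$ vanishes.
For each $j$, choose any solutions of~(\ref{recurrence}) with $z=x_j$, write
$u^i_k$ for the first entry of $w^i_k$, and put
\begin{equation}
\label{products}
f_k(x_j)=\sigma_k\,u^1_{k_1}u^2_{k_2}\cdots u^d_{k_d},
\qquad k=(k_1,\dots,k_d)\in\{0,\dots,n-1\}^d.
\end{equation}
The weights $\sigma_k$ are arbitrary complex numbers independent of $j$, and we
assume that every $S_j$ is nonzero. Throughout, $n\ge2$,
$0<\epsilon\le1/10$, and
\begin{equation}
\Lambda=\ln(nN/\epsilon).
\end{equation}
Theorem~\ref{main} states that, after a precomputation, $U$ and $U^\T$ can be
applied to precision $\epsilon$ with at most
\begin{equation}
\label{cost}
C\,\bigl(n^d\,(\ln n)\,\Lambda^{d^2+3d}+N\,\Lambda^d\bigr)
\end{equation}
operations on numbers of $C\Lambda$ bits, where $C$ depends only on $d$, $b$,
and $g$. Direct summation costs $n^dN$ operations. The bound does not involve
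the sizes of the coefficients in~(\ref{recurrence}), their smoothness in $k$,
the spacing of the points, or the stability of running the recurrence.

The algorithm comes from two facts.
\begin{enumerate}
\item On a box of indices of side $m$, the solutions are parametrized by
polynomials in $z$ of degree proportional to $m$.
\item The normalized values of a vector of polynomials of degree $m$ in $d$
variables all lie within $\pi^{r+1}/(r+1)!$ of the union of $m^d\,r^{O(1)}$ of
its osculating spaces of order $r$.
\end{enumerate}
There are $(n/m)^d$ boxes of side $m$, so every scale costs about $n^d$. The
first fact underlies the algebraic algorithms cited below. The second, which is
contained in Theorem~\ref{covering}, appears to be new.

For one parameter and exact arithmetic, nearly linear algorithms are due to
Driscoll, Healy, and Rockmore~\cite{driscoll} for orthogonal polynomials, and to
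De Sa et al.~\cite{desa} for general recurrences. The latter leave
approximation and stability for future work. With several parameters one can
convert to monomials and use the amortized multipoint evaluation of van der
Hoeven and Lecerf~\cite{hoeven-lecerf}, but the conversion can lose a number of
digits proportional to $n$. The same loss affects the use of the numerical
evaluation algorithms of~\cite{moroz} and~\cite{ghosh}, whose errors are
measured against the monomial coefficients.

Our algorithm has the form of the butterfly scheme of Michielssen and
Boag~\cite{michielssen-boag}, which O'Neil, Woolfe, and Rokhlin~\cite{oneil}
adapted to special functions; see also~\cite{li-yang}. That scheme needs
certain submatrices to have low numerical rank. This property has been proved
for oscillatory kernels with smooth phases~\cite{candes}, and is often taken as
a hypothesis, as in~\cite{tygert3}. We prove that the recurrences always supply
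it, once the points are grouped in a way that depends on the box of indices.
For eigenfunctions of the Laplacian, a nearly linear transform is known on the
disk~\cite{marshall}, and butterfly compression on general surfaces is studied
in~\cite{beckman}. We know of no earlier nearly linear bound for the ellipse,
nor of one with logarithmic precision for multiparameter eigenvalue problems.

The present results do not supersede~\cite{tygert} for self-adjoint tridiagonal
matrices, where that paper has a smaller power of the logarithm and a nearly
linear precomputation. Our precomputation costs about as much as forming $U$,
and is analyzed only in exact arithmetic. The constants are large, and we
report no implementation.

The paper is organized as follows. Subsection~\ref{volumes} estimates certain
volumes, Subsection~\ref{osculating} derives the covering theorem from them,
and Subsection~\ref{nested} puts recurrences into a form to which that theorem
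applies. Section~\ref{algorithms} builds the algorithms and gives applications.

\section{Preliminaries}
\label{prelims}

This section develops the geometric and algebraic tools needed in
Section~\ref{algorithms}. Vectors carry the Euclidean norm and matrices the
spectral norm, while $\|\cdot\|_F$ is the Frobenius norm. Degrees are total
degrees. The value of $C$ may change from one occurrence to the next.

\subsection{Volumes in algebraic varieties}
\label{volumes}

This subsection proves versions of two classical facts. Lemma~\ref{total} is
Wirtinger's relation between volume and degree (see~\cite{griffiths-harris}).
Lemma~\ref{ball} is Lelong's lower bound~\cite{lelong}, for balls defined by
lengths of paths in a metric which need not be complete. Cutoffs like the ones
in its proof appear in~\cite{li-tian}.

Suppose that $E$ is a positive integer and $H$ is a vector of polynomials on
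$\C^d$ of degree at most $E-1$. Suppose also that $h$ is a nonzero polynomial
such that $H$ has no zero in $\Omega=\{z:h(z)\ne0\}$. We put
\begin{equation}
\label{metric}
G=(1,z_1,\dots,z_d)\otimes H,\qquad
\omega=\tfrac{\mathrm i}{2}\,\partial\bar\partial\ln\|G\|^2,\qquad
\omega_0=\tfrac{\mathrm i}{2}\,\partial\bar\partial\ln(1+\|z\|^2).
\end{equation}
Since $\ln\|H\|^2$ is plurisubharmonic, $\omega\ge\omega_0>0$ on $\Omega$. Thus
$\omega$ defines a K\"ahler metric, in which a tangent vector $\xi$ has squared
length $\partial_\xi\bar\partial_\xi\ln\|G\|^2$. It is the pullback under $G$ of
the Fubini--Study metric, normalized so that the distance between two complex
lines is the angle between them. The volume form is $\omega^d/d!$, and the
Laplacian $\Delta\psi$ is four times the trace of
$\frac{\mathrm i}{2}\partial\bar\partial\psi$ with respect to $\omega$.
Distances in $\Omega$ are infima of lengths of paths within $\Omega$.

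The first lemma bounds the volume of $\Omega$ in terms of the degree alone.

\begin{lemma}
\label{total}
Suppose that $\Omega$ carries the metric defined by~(\ref{metric}).

Then, $\vol\Omega\le(\pi E)^d/d!$.
\end{lemma}

\begin{proof}
For $\tau>0$, let
\[
\omega_\tau=\tfrac{\mathrm i}{2}\,\partial\bar\partial
\ln\bigl(\|G\|^2+\tau(1+\|z\|^2)^E\bigr)
=E\,\omega_0+\tfrac{\mathrm i}{2}\,\partial\bar\partial
\ln\Bigl(\tau+\frac{\|G\|^2}{(1+\|z\|^2)^E}\Bigr).
\]
The argument of the first logarithm is a sum of squared moduli of polynomials,
so $\omega_\tau\ge0$. The second logarithm extends smoothly to projective
space, because $\deg G\le E$. Stokes' theorem therefore gives
$\int\omega_\tau^d=E^d\int\omega_0^d=(\pi E)^d$. As $\tau\to0$, the forms
$\omega_\tau$ converge to $\omega$ at each point of $\Omega$, and Fatou's lemma
finishes the proof.
\end{proof}

The second lemma shows that no ball in $\Omega$ of radius $\pi/2$ has small
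volume.

\begin{lemma}
\label{ball}
Suppose that $\Omega$ carries the metric defined by~(\ref{metric}), that
$y\in\Omega$, and that $W(t)$ is the volume of the open ball of radius $t$
about $y$.

Then, $W(\pi/2)\ge\pi^d/d!$.
\end{lemma}

\begin{proof}
We first construct cutoffs. The function
\[
\psi=(1+\deg h)\ln(1+\|z\|^2)-\ln|h|^2
\]
has compact sublevel sets in $\Omega$. Since $\ln|h|^2$ is pluriharmonic there
and $\omega_0\le\omega$, we have $0\le\Delta\psi\le4d\,(1+\deg h)$. For $T>0$,
the function $\chi_T=\min(1,\max(0,2-\psi/T))$ is Lipschitz and compactly
supported, and
\[
\int|\nabla\chi_T|^2=-\frac1T\int\nabla\chi_T\cdot\nabla\psi
=\frac1T\int\chi_T\,\Delta\psi.
\]
The volume of $\Omega$ is finite by Lemma~\ref{total}. Hence
$\int|\nabla\chi_T|\to0$ as $T\to\infty$, while $\chi_T\to1$ pointwise.

Let $\rho(z)$ be the distance from $y$ to $z$, and let $\theta(z)$ be the angle
between the lines through $G(y)$ and $G(z)$. Both functions are $1$-Lipschitz,
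and $\theta\le\rho$. On the set where $\rho<\pi/2$, the function
\[
u=-2\ln\cos\theta
=\ln\|G(z)\|^2+\ln\|G(y)\|^2-\ln|G(y)^*G(z)|^2
\]
is smooth and differs from $\ln\|G\|^2$ by a pluriharmonic function. Therefore
$\Delta u=4d$ and $|\nabla u|\le2\tan\rho$ on that set.

For $0<s<t<\pi/2$, put $\zeta=\min(1,\max(0,(t-\rho)/(t-s)))$. Integrating
$\zeta\,\chi_T\,\Delta u$ by parts and letting $T\to\infty$, we obtain
\[
4d\,W(s)\le\int|\nabla\zeta|\,|\nabla u|
\le2\tan t\;\frac{W(t)-W(s)}{t-s}.
\]
That is, $W(t)\ge W(s)\,(1+2d\,(t-s)\cot t)$. Applying this inequality along
ever finer partitions of $[s,t]$ gives
\[
\frac{W(t)}{(\sin t)^{2d}}\ge\frac{W(s)}{(\sin s)^{2d}}.
\]
As $s\to0$, the right-hand side tends to $\pi^d/d!$, the volume of the unit
ball in $\mathbb R^{2d}$. It remains to let $t\to\pi/2$.
\end{proof}

\subsection{Osculating spaces}
\label{osculating}

This subsection contains the main new tool, Theorem~\ref{covering}, which
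limits the number of essentially different osculating spaces of a polynomial
matrix. Lemma~\ref{chain} controls the error made in passing from one such
space to another.

Suppose that $F(z)$ is a matrix with $b$ columns and any number of rows, whose
entries are polynomials on $\C^d$ of degree at most $D$. Fix an integer
$r\ge0$. For $q=0,\dots,r$, the \emph{osculating space} $V_q(z)$ is the span of
the columns of all partial derivatives of $F$ at $z$ of orders $0,\dots,q$. We
put $V_{-1}(z)=\{0\}$, and write $P_q(z)$ for the orthogonal projection onto
$V_q(z)$. All these spaces have dimension at most
\begin{equation}
\label{rank}
R=b\binom{r+d}{d}.
\end{equation}
A point $z$ is \emph{regular} if each $\dim V_q(z)$ takes its largest value
over $\C^d$. The other points lie in a proper algebraic subset. For $s>0$, we
say that $y$ is \emph{$s$-close to} $y'$ if
\begin{equation}
\label{close}
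\bigl\|(I-P_q(y'))\,P_p(y)\bigr\|\le\frac{s^{q-p+1}}{(q-p+1)!}
\qquad\text{whenever } 0\le p\le q\le r.
\end{equation}

The next theorem bounds the length of a sequence of points none of which is
close to a predecessor.

\begin{theorem}
\label{covering}
Suppose that $y_1,\dots,y_K$ are regular points, and that none of them is
$\pi$-close to an earlier one.

Then,
\begin{equation}
\label{count}
K\le\bigl(1+(r+1)\,R\,D\bigr)^d.
\end{equation}
\end{theorem}

\begin{proof}
If $F$ vanishes identically, then $K\le1$, so we assume that it does not. For
each $q$, form a matrix $A_q(z)$ with $\max_z\dim V_q(z)$ columns, each of them
a constant linear combination of the columns which define $V_q(z)$. For a
generic choice of the combinations, $A_q$ has full column rank at
$y_1,\dots,y_K$. Let $H_q$ be the vector of maximal minors of $A_q$, and let
$H=H_0\otimes\dots\otimes H_r$. Then $\deg H\le(r+1)RD$.

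Let $h$ be a linear combination of the entries of $H$ which vanishes at none of
$y_1,\dots,y_K$. We give $\Omega=\{h\ne0\}$ the metric defined
by~(\ref{metric}), with $E=1+(r+1)RD$. Throughout $\Omega$, the columns of
$A_q$ form a basis of $V_q$.

We claim that $y$ is $\pi$-close to $y'$ whenever the distance between them in
$\Omega$ is less than $\pi$. Take a path of unit speed and length less than
$\pi$ from $y$ to $y'$, and denote derivatives along it by dots. Put
\[
X_q=(I-P_q)\,\dot A_q\,(A_q^*A_q)^{-1}A_q^*,
\]
so that $\dot P_q=X_q+X_q^*$. The Cauchy--Binet formula gives
$\|H_q\|^2=\det(A_q^*A_q)$. With $\xi=\dot z$, differentiation then gives
\[
\partial_\xi\bar\partial_\xi\ln\|H_q\|^2
=\tr\bigl((A_q^*A_q)^{-1}\dot A_q^*\,(I-P_q)\,\dot A_q\bigr)=\|X_q\|_F^2.
\]
This is one of the nonnegative terms whose sum is the squared speed. Hence
$\|X_q\|\le1$.

For $q\ge1$, the columns of both $A_{q-1}$ and $\dot A_{q-1}$ lie in $V_q$.
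Differentiating $(I-P_q)A_{q-1}=0$ therefore gives $\dot P_qA_{q-1}=0$. Since
also $X_q^*A_{q-1}=0$, we have $X_qP_{q-1}=0$. Thus
\begin{equation}
\label{frenet}
X_q=(I-P_q)\,X_q\,(I-P_{q-1}),
\end{equation}
and this holds trivially for $q=0$ as well.

Now fix a unit vector $v\in V_p(y)$, and let
$e_q(t)=\|(I-P_q(z(t)))\,v\|$. By~(\ref{frenet}),
\[
\Bigl|\frac{d}{dt}\,e_q^2\Bigr|=2\,|\mathrm{Re}\;v^*X_qv|\le2\,e_q\,e_{q-1}.
\]
The function $e_q$ is Lipschitz, so $|\dot e_q|\le e_{q-1}$ almost everywhere.
We have $e_{p-1}\le1$, and $e_q(0)=0$ for $q\ge p$. Repeated integration gives
$e_q(t)\le t^{q-p+1}/(q-p+1)!$, which proves the claim.

It follows that the open balls of radius $\pi/2$ about $y_1,\dots,y_K$ are
disjoint. Lemmas~\ref{total} and~\ref{ball} now give $K\le E^d$.
\end{proof}

\begin{remark}
Take a sequence as in Theorem~\ref{covering} which cannot be extended, and
use~(\ref{close}) with $p=0$ and $q=r$. By continuity, every unit vector in the
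range of any $F(z)$ lies within $\pi^{r+1}/(r+1)!$ of one of
$V_r(y_1),\dots,V_r(y_K)$.

The power $D^d$ cannot be lowered. Indeed, let $F$ be the column of Lagrange
polynomials of degree $D$ for a unisolvent set. Its values include
$\binom{D+d}{d}$ orthonormal vectors, and a space of dimension $R$ lies within
$1/2$ of at most $4R/3$ of them.
\end{remark}

\begin{remark}
Identity~(\ref{frenet}) is the Frenet relation for osculating spaces
(see~\cite{griffiths-harris}). Theorem~\ref{covering} is similar in purpose to
the Yomdin--Gromov lemma (see~\cite{binyamini-novikov}) and to Moroz's piecewise
approximation of a polynomial on the disk~\cite{moroz}. It produces subspaces
rather than charts. What we need from it is that the bound is polynomial in
$r$, sharp in $D$, and independent of the number of rows and the coefficients
of $F$.
\end{remark}

The following lemma compares the distances from a vector to the osculating
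spaces at two close points.

\begin{lemma}
\label{chain}
Suppose that $y$ is $s$-close to $y'$, that $v$ is any vector, and that
$-1\le q\le r$.

Then,
\[
\dist(v,V_q(y'))\le\sum_{p=-1}^{q}\frac{s^{q-p}}{(q-p)!}\,\dist(v,V_p(y)).
\]
\end{lemma}

\begin{proof}
Write $v=(I-P_q(y))\,v+\sum_{p=0}^q(P_p(y)-P_{p-1}(y))\,v$. The term with index
$p$ lies in $V_p(y)$ and has norm at most $\dist(v,V_{p-1}(y))$. Apply
$I-P_q(y')$ to both sides and use~(\ref{close}).
\end{proof}

\subsection{Nested families}
\label{nested}

This subsection isolates the one property of recurrences which the algorithm
uses. Lemma~\ref{polynomial} verifies it for polynomial coefficients, and
Lemma~\ref{analytic} verifies it approximately for analytic coefficients.

We assume that $n=2^L$. Other lengths are handled by extending the recurrences
with $a^i_k=1$ and $M^i_k=I$ and giving the new indices weight zero. Repeated
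bisection divides $B_0=\{0,\dots,n-1\}^d$ into \emph{boxes}. A box of level
$\ell$ has side $m=2^{L-\ell}$, and has $2^d$ children if $\ell<L$. A subscript
$|_B$ selects the rows with indices in $B$.

A \emph{nested family of order $b$ and degree $g\ge1$} assigns to each box $B$
a matrix $F_B(z)$, with rows indexed by $B$ and with $b$ columns, subject to two
conditions. First, if $B$ has side $m$, then the entries of $F_B$ are
polynomials on $\C^d$ of degree at most $gm$. Second, for each child $B'$ of
$B$ there is a $b\times b$ polynomial matrix $M_{B'}$ such that
\begin{equation}
\label{nesting}
F_B(z)|_{B'}=F_{B'}(z)\,M_{B'}(z).
\end{equation}
A \emph{solution at $x$} is a vector in the range of $F_{B_0}(x)$. We write
$V^B_q$ for the osculating spaces of $F_B$. Leibniz's rule
and~(\ref{nesting}) give
\begin{equation}
\label{restriction}
V_q^B(z)|_{B'}\subseteq V_q^{B'}(z).
\end{equation}

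The same definition makes sense for a single index, still with $d$ variables.
The Kronecker products of $d$ single-index families of order $b$ and degree $g$
form a nested family of order $b^d$ and degree $dg$. Multiplying row $k$ of
every matrix in a nested family by a constant $\sigma_k$ gives another nested
family.

The next lemma places the functions from the introduction in this setting.

\begin{lemma}
\label{polynomial}
Suppose that $U$ is defined by~(\ref{normalized}), (\ref{recurrence}),
and~(\ref{products}), and that no $a^i_k$ vanishes at any $x_j$.

Then, there is a nested family of order $b^d$ and degree $dg$ such that
column $j$ of $U$ is a solution at $x_j$ for every $j$.
\end{lemma}

\begin{proof}
It suffices to treat one recurrence, whose superscript we drop. For an interval
$J=\{p,\dots,q\}$, let row $k$ of $F_J$ be
\begin{equation}
\label{rows}
a_k\cdots a_{q-1}\;(1,0,\dots,0)\;M_{k-1}\cdots M_p,
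\end{equation}
where empty products are identities. Its degree is at most $g\,(q-p)$. For a
subinterval $J'=\{p',\dots,q'\}$, identity~(\ref{nesting}) holds with
$M_{J'}=a_{q'}\cdots a_{q-1}\,M_{p'-1}\cdots M_p$. For the whole interval,
entry $k$ of $F_J(x_j)\,w_0$ is $a_0(x_j)\cdots a_{n-2}(x_j)\,u_k$, and the
factor multiplying $u_k$ is nonzero and independent of $k$.
\end{proof}

\begin{remark}
\label{three_term}
A scalar recurrence $a_ku_{k+1}=a_k'u_k+a_k''u_{k-1}$, valid for
$1\le k\le n-2$, has the form~(\ref{recurrence}) with $b=2$. Take
$w_0=(u_0,u_1)^\T$, and $w_k=(u_k,u_{k-1})^\T$ for $k\ge1$. No boundary
conditions are involved.
\end{remark}

Analytic coefficients require some care, since small errors in the individual
steps of a recurrence may grow exponentially. The next lemma avoids this by
approximating longer jumps more accurately.

\begin{lemma}
\label{analytic}
Suppose that $K\ge1$ and $0<\eta\le1/2$. Suppose that $M_0,\dots,M_{n-2}$ are
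$b\times b$ matrices which are holomorphic and invertible for $\|z\|<2$, and
that $\|M_k\|\le K$ and $\|M_k^{-1}\|\le K$ there.

Then, there is a single-index nested family of order $b$ and degree at most
$C\ln(1/\eta)$, with $C$ depending only on $K$, which has the following
property. If $\|x\|\le1$ and $w_{k+1}=M_k(x)\,w_k$ for all $k$, then entry $k$
of $F_{B_0}(x)\,w_0$ differs from the first entry of $w_k$ by at most
$((1+\eta)^L-1)\,\|w_k\|$.
\end{lemma}

\begin{proof}
Let $J$ be a dyadic interval of length $m\ge2$, with left and right halves $J'$
and $J''$. Let $T_J$ be the product of the $m/2$ matrices which carry $w$ from
the first index of $J$ to the first index of $J''$. Let $\widetilde T_J$ be its
Taylor polynomial at the origin of degree
$\lceil2m\log_2K+\log_2(1/\eta)\rceil$. Cauchy's estimate gives
$\|\widetilde T_J-T_J\|\le\eta K^{-3m/2}$ on the unit ball. Hence
$\widetilde T_J=(I+Z_J)\,T_J$ there, with $\|Z_J\|\le\eta K^{-m}$. Define
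\[
F_{\{k\}}=(1,0,\dots,0),\qquad
F_J=\begin{pmatrix}F_{J'}\\ F_{J''}\,\widetilde T_J\end{pmatrix}.
\]
This family is nested, and $\deg F_J\le C\,m\ln(1/\eta)$.

Given $k$, let $J_1\supset\dots\supset J_p$ be the dyadic intervals which have
$k$ in their right halves. Then $p\le L$ and $w_k=T_{J_p}\cdots T_{J_1}w_0$.
The matrix $Y_l=T_{J_p}\cdots T_{J_{l+1}}$ is a product of fewer than $|J_l|/2$
of the $M$'s, so $\|Y_lZ_{J_l}Y_l^{-1}\|\le\eta$. Entry $k$ of
$F_{B_0}(x)\,w_0$ is the first entry of
\[
\widetilde T_{J_p}\cdots\widetilde T_{J_1}\,w_0
=(I+Y_pZ_{J_p}Y_p^{-1})\cdots(I+Y_1Z_{J_1}Y_1^{-1})\,w_k,
\]
which gives the stated bound.
\end{proof}

\section{Fast algorithms}
\label{algorithms}

Subsection~\ref{butterfly} constructs the algorithm for an arbitrary nested
family. Subsection~\ref{recurrences} specializes it to recurrences and treats
the precomputation. Subsections~\ref{multiparameter} and~\ref{ellipse} apply it
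to separation of variables.

To apply a matrix \emph{to precision $\epsilon$} means to compute its product
with any vector $\beta$ with an error of norm at most $\epsilon\,\|\beta\|$.
Floating-point operations follow the standard model, without overflow or
underflow.

\subsection{Linear combinations of solutions of a nested family}
\label{butterfly}

The following theorem gives a sparse and stable factorization of any matrix of
solutions.

\begin{theorem}
\label{general}
Suppose that the columns $v_1,\dots,v_N$ of $U$ have norms at most $1$ and are
solutions, at points $x_1,\dots,x_N\in\C^d$, of a nested family of order $b$
and degree $g$.

Then, there is a precomputed representation from which $U$ and $U^\T$ can be
applied to precision $\epsilon$ using at most
\begin{equation}
\label{general_cost}
C\,\bigl(g^d\,n^d\,(\ln n)\,\Lambda^{d^2+3d}+N\,\Lambda^d\bigr)
\end{equation}
floating-point operations and words of memory, with mantissas of $C\Lambda$
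bits. The constant $C$ depends only on $d$ and $b$.
\end{theorem}

\begin{proof}
Put $r=\lceil70\,(L+1)+\log_2(N/\epsilon)\rceil$ and define $R$
by~(\ref{rank}), so that $r\le C\Lambda$ and $R\le C\Lambda^d$. The points
which are regular for every $F_B$ are dense. We may therefore assume that all
$x_j$ are such points, at the price of changing each $v_j$ by at most
$\epsilon/(4N)$ while keeping its norm at most $1$.

\emph{Selection of points.}
We attach a list $Y_B$ of points to each box, starting from $B_0$. The
candidates for $Y_{B_0}$ are $x_1,\dots,x_N$. The candidates for any other box
are the members of the list of its parent. Examine the candidates in turn. If a
candidate $y$ is $\pi$-close, for the matrix $F_B$, to a point already in
$Y_B$, call that point $\phi_B(y)$. Otherwise append $y$ to $Y_B$ and put
$\phi_B(y)=y$. By Theorem~\ref{covering}, a box of side $m$ has
\begin{equation}
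\label{list_size}
|Y_B|\le\bigl(1+(r+1)\,R\,g\,m\bigr)^d.
\end{equation}
The rest of the proof uses only~(\ref{list_size}) and the weaker property that
\begin{equation}
\label{slack}
\text{each candidate $y$ is $4\pi$-close to $\phi_B(y)$ for $F_B$.}
\end{equation}

\emph{The factorization.}
For $y\in Y_B$, let the columns of $Q_{B,y}$ be an orthonormal basis of
$V^B_r(y)$. Given $\beta\in\C^N$, compute
\begin{align}
c_{B_0,y}&=\sum_{j:\;\phi_{B_0}(x_j)=y}\bigl(Q_{B_0,y}^*\,v_j\bigr)\,\beta_j,
\label{first}\\
c_{B',y'}&=\sum_{y\in Y_B:\;\phi_{B'}(y)=y'}
\bigl(Q_{B',y'}^*\;Q_{B,y}|_{B'}\bigr)\,c_{B,y},
\label{middle}\\
(\widetilde U\beta)_k&=\sum_{y\in Y_{\{k\}}}Q_{\{k\},y}\;c_{\{k\},y}.
\label{last}
\end{align}
Step~(\ref{middle}) is performed for every box $B$ and child $B'$, in order of
increasing level. These formulae define $\widetilde U$ as a product of $L+2$
sparse matrices, and transposing them applies $\widetilde U^\T$.

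We store only the maps $\phi_B$, the blocks in parentheses, and the scalars
in~(\ref{last}). Step~(\ref{first}) costs $CNR$. By~(\ref{list_size}), each of
the $L+1$ remaining factors costs at most
\[
C\,(n/m)^d\,\bigl(1+(r+1)Rgm\bigr)^d\,R^2\le C\,g^d\,n^d\,\Lambda^{d^2+3d}.
\]
This proves~(\ref{general_cost}).

\emph{The truncation error.}
Fix a column $v=v_j$. The maps $\phi_B$ carry $x_j$ to exactly one point
$y_B\in Y_B$ for each box. Let $\Pi_\ell$ be the orthogonal projection onto the
direct sum of the spaces $V_r^B(y_B)$ over the boxes of level $\ell$. Column
$j$ of $\widetilde U$ is $\Pi_L\cdots\Pi_0\,v$, and telescoping gives
\begin{equation}
\label{telescope}
\|v-\Pi_L\cdots\Pi_0\,v\|\le\sum_{\ell=0}^L\|(I-\Pi_\ell)\,v\|.
\end{equation}
For $-1\le q\le r$, define
\[
e_{\ell,q}=\Bigl(\sum_{B\text{ of level }\ell}
\dist\bigl(v|_B,\,V^B_q(y_B)\bigr)^2\Bigr)^{1/2},
\qquad
e_{-1,q}=\dist\bigl(v,\,V_q^{B_0}(x_j)\bigr).
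\]
Thus $e_{-1,-1}\le1$, and $e_{-1,q}=0$ for $q\ge0$. By~(\ref{restriction}),
\[
\sum_{B'\text{ child of }B}\dist\bigl(v|_{B'},\,V^{B'}_q(y_B)\bigr)^2
\le\dist\bigl(v|_B,\,V^B_q(y_B)\bigr)^2.
\]
Combining this with~(\ref{slack}), Lemma~\ref{chain}, and Minkowski's
inequality, we obtain
\[
e_{\ell,q}\le\sum_{p=-1}^q\frac{(4\pi)^{q-p}}{(q-p)!}\;e_{\ell-1,p}
\qquad(0\le\ell\le L).
\]
Induction and the binomial theorem now give
\[
e_{\ell,q}\le\frac{(4\pi(\ell+1))^{q+1}}{(q+1)!}.
\]
We have $\|(I-\Pi_\ell)v\|=e_{\ell,r}$. Since $(r+1)!\ge((r+1)/\mathrm e)^{r+1}$
and $4\pi\mathrm e<35$, the right-hand side of~(\ref{telescope}) is at most
$(L+1)\,2^{-r-1}\le\epsilon/(4N)$.

\emph{The rounding error.}
Every stored entry has modulus at most $1$. Every scalar sum, in either
direction of application, has at most $2^dNR$ terms. Suppose that the entries
are stored, and the arithmetic is performed, with $t$ bits. By the backward
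error bound for inner products~\cite[Chapter~3]{higham}, the computed result is
the exact result for blocks whose entries have been changed by at most
$\eta=C\,N\,R\,2^{-t}$, provided that $\eta\le1$.

Column $j$ of the product involves only the point $y_B$ in each box. It is
therefore a product of $L+2$ block diagonal matrices with blocks of size at
most $2^dR\times R$. All of these are contractions. In particular, the block
belonging to $B$ in~(\ref{middle}) is $Q_{B,y_B}$ followed by the direct sum of
the $Q_{B',y_{B'}}^*$. The perturbation thus changes column $j$ by at most
$(1+2^dR\,\eta)^{L+2}-1$, which is below $\epsilon/(4N)$ for $t=C\Lambda$.

The three errors in each column add up to less than $\epsilon/N$. Hence the
error matrix has norm less than $\epsilon$.
\end{proof}

\subsection{Products of solutions of recurrence relations}
\label{recurrences}

We can now prove the result announced in the introduction. An \emph{exact
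operation} is an arithmetic operation, square root, or comparison of real
numbers, or the drawing of a standard normal number.

\begin{theorem}
\label{main}
Suppose that $U$ is defined by~(\ref{normalized}), (\ref{recurrence}),
and~(\ref{products}), where the coefficients are polynomials of degree at most
$g$ in $d$ variables, no $a^i_k$ vanishes at any $x_j$, and no $S_j$ is zero.

Then, after a precomputation, $U$ and $U^\T$ can be applied to precision
$\epsilon$ using at most
\[
C\,\bigl(n^d\,(\ln n)\,\Lambda^{d^2+3d}+N\,\Lambda^d\bigr)
\]
floating-point operations and words of memory, with mantissas of $C\Lambda$
bits. In particular, each $\alpha_j$ in~(\ref{transform}) is obtained with an
error of at most $\epsilon\,S_j\,\|\beta\|$. Given the coefficients, weights,
points, and initial vectors $w^i_0$, the precomputation takes at most
$C\,n^d\,N\,\Lambda^C$ exact operations and succeeds with probability at least
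$1-\epsilon$. The constant $C$ depends only on $d$, $b$, and $g$.
\end{theorem}

\begin{proof}
Lemma~\ref{polynomial} and Theorem~\ref{general} give everything except the
cost of the precomputation. We go through its steps.

First we move the points. Write $v_j=F_{B_0}(x_j)\,c_j$. The coefficients of
the factors in~(\ref{rows}) give an explicit bound $\Theta\ge1$ for
$\|F_{B_0}(z)\,c_j\|$ on the unit ball about $x_j$. By the Schwarz lemma,
$\|F_{B_0}(z)\,c_j-v_j\|\le2\Theta\,\|z-x_j\|$ there. We replace $x_j$ by a
random point, drawn from a density on the ball of radius
$\epsilon/(16N\Theta)$ about it, and renormalize the column. This changes the
column by at most $\epsilon/(4N)$, and the new point is almost surely regular
for every box.

Next, for each box $B$ and each $x_j$, we evaluate the products~(\ref{rows})
and their Kronecker products in power series truncated at order $r$. The
Gram--Schmidt process then gives orthonormal bases of all $V^B_q(x_j)$. This
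costs $C|B|\Lambda^C$ operations for each pair $B,x_j$, and hence
$Cn^dN\Lambda^C$ in all. Once the lists are known, the blocks
in~(\ref{first})--(\ref{last}) cost no more than this.

It remains to form the lists, and for this we compress the rows. We use the
fact that an $s\times k$ matrix of independent standard normal numbers, with
$s\ge k$, has all its singular values within $\sqrt k+t$ of $\sqrt s$, except
with probability at most $2\exp(-t^2/2)$~\cite[Theorem~II.13]{davidson-szarek}.
For each box, draw such a matrix with $s=C(R+\Lambda)$ rows and $|B|$ columns,
and divide it by $\sqrt s$ to obtain $\Gamma_B$. The real and imaginary parts
of the vectors in $V^B_r(x_j)+V^B_r(x_{j'})$ span at most $4R$ dimensions.
There are at most $2n^dN^2$ such spaces. With probability at least
$1-\epsilon$, therefore, the matrices $\Gamma_B$ multiply the norms of all
vectors in these spaces by factors between $9/10$ and $11/10$. Applying them to
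the bases costs $Cn^dN\Lambda^C$.

The left-hand side of~(\ref{close}) equals
\[
\theta=\sup_{0\ne v\in V_p(y)}\;\inf_{v'\in V_q(y')}\frac{\|v-v'\|}{\|v\|}.
\]
Replacing both spaces by their images under $\Gamma_B$ changes $\theta$ by a
factor between $9/11$ and $11/9$. The new quantity is the norm of a small
matrix $Z$ of rank at most $R$. If $l$ is the least power of two with $l\ge R$,
then $(\tr\,(Z^*Z)^l)^{1/(2l)}$ lies between $\|Z\|$ and $2\|Z\|$. Multiplying
it by $9/22$ gives a number between $\theta/4$ and $\theta$, in $C\Lambda^C$
operations.

We select the points as before, with these numbers in place of the norms
in~(\ref{close}). Every $\pi$-close pair passes this test,
so~(\ref{list_size}) still holds. Every pair which passes is $4\pi$-close,
so~(\ref{slack}) holds as well. A box requires at most
$N|Y_B|\le CN|B|\Lambda^C$ tests, and summing over the boxes completes the
proof.
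\end{proof}

\begin{remark}
The case $d=1$ already goes beyond self-adjoint matrices. Let $T$ be a complex
tridiagonal matrix with distinct eigenvalues and with no zeros on its
subdiagonal or superdiagonal. Let the columns of $U$ be its unit eigenvectors.
By Remark~\ref{three_term}, Theorem~\ref{main} applies $U$ to precision
$\epsilon$ in $C\,n\,(\ln n)\,(\ln(n/\epsilon))^4$ operations. The rows of
$U^{-1}$ are eigenvectors of $T^\T$ of norm at most $\|U^{-1}\|$, so the same
bound holds for applying $U^{-1}$ to precision $\epsilon\,\|U^{-1}\|$.

With $z=1/x$, the theorem also evaluates $\sum_k\beta_k\,J_{\nu+k}(x)$ at
arbitrary nonzero points. The corresponding algorithm in~\cite{tygert} is
confined to the zeros of $J_\nu$ that lie below approximately $n$.
\end{remark}

The next theorem is the counterpart of Theorem~\ref{main} for analytic
coefficients. We make no claim about the cost of its precomputation.

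\begin{theorem}
\label{main_analytic}
Suppose that $a^i_k=1$ in~(\ref{recurrence}), and that the matrices $M^i_k$,
rather than being polynomial, satisfy the hypotheses of Lemma~\ref{analytic}.
Suppose that each of the $N$ columns of $U$ is a product
$u^1\otimes\dots\otimes u^d$ formed from solutions at a point of the closed
unit ball, with $\sum_k\|w^i_k\|^2\le1$ for every $i$.

Then, after a precomputation, $U$ and $U^\T$ can be applied to precision
$\epsilon$ using at most
\[
C\,\bigl(n^d\,(\ln n)\,\Lambda^{d^2+4d}+N\,\Lambda^d\bigr)
\]
floating-point operations and words of memory, with mantissas of $C\Lambda$
bits. The constant $C$ depends only on $d$, $b$, and $K$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{analytic} to each recurrence with $\eta=\epsilon/(4dLN)$, and
take Kronecker products. The result is a nested family of order $b^d$ and
degree at most $C\Lambda$. Each column of $U$ lies within
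$(1+\eta)^{dL}-1\le\epsilon/(2N)$ of one of its solutions. These solutions have
norms at most $2$. Apply Theorem~\ref{general} to their halves, with precision
$\epsilon/4$.
\end{proof}

\subsection{Analysis and synthesis for multiparameter eigenvalue problems}
\label{multiparameter}

Suppose that $T_1,\dots,T_d$ are real symmetric tridiagonal $n\times n$
matrices with no zeros on their superdiagonals, and that $D_{i,l}$ are real
diagonal $n\times n$ matrices for $i,l=1,\dots,d$. The associated
multiparameter eigenvalue problem asks for a point $z$ and nonzero vectors
$u^1,\dots,u^d$ such that
\begin{equation}
\label{mep}
T_i\,u^i=(z_1D_{i,1}+\dots+z_dD_{i,d})\,u^i,\qquad i=1,\dots,d.
\end{equation}
It is \emph{right-definite} if, for every $k\in\{0,\dots,n-1\}^d$, there is a
positive number $\sigma_k$ with
\begin{equation}
\label{definite}
\sigma_k^2=\det\bigl[(D_{i,l})_{k_i,k_i}\bigr]_{i,l=1}^d.
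\end{equation}
Atkinson's expansion theorem~\cite{atkinson} states that there are then $n^d$
real solutions of~(\ref{mep}) whose products $u^1\otimes\dots\otimes u^d$ form
an orthonormal basis for the inner product with the weights $\sigma_k^2$.

The following corollary gives fast transforms to and from this basis. For $d=1$
and $D_{1,1}=I$, the basis is the one treated in~\cite{tygert}.

\begin{corollary}
Suppose that~(\ref{mep}) is right-definite, and that $U$ is the orthogonal
$n^d\times n^d$ matrix whose columns are these products, with row $k$
multiplied by $\sigma_k$.

Then, after a precomputation, $U$ and $U^{-1}$ can be applied to precision
$\epsilon$ with at most $C\,n^d\,(\ln n)\,(\ln(n/\epsilon))^{d^2+3d}$
operations on numbers of $C\ln(n/\epsilon)$ bits, where $C$ depends only on
$d$.
\end{corollary}

\begin{proof}
By Remark~\ref{three_term}, the interior rows of~(\ref{mep}) are recurrences of
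the form~(\ref{recurrence}), with $b=2$, $g=1$, and nonzero constants $a^i_k$.
Apply Theorem~\ref{main} with $N=n^d$, and note that $U^{-1}=U^\T$.
\end{proof}

\begin{remark}
Take $d=2$, $D_{1,1}=D_1$, $D_{2,1}=D_2$, $D_{1,2}=-I$, and $D_{2,2}=I$. The
products are then the eigenvectors of
\[
(T_1\otimes I+I\otimes T_2)\,u=z_1\,(D_1\otimes I+I\otimes D_2)\,u.
\]
This includes the five-point Dirichlet Laplacian on a rectangle for any
Liouville metric $(p(s)+q(t))\,(ds^2+dt^2)$ with $p(s)+q(t)>0$. The functions
$p$ and $q$ need not be smooth, and the cost does not depend on them.
\end{remark}

\subsection{Linear combinations of eigenfunctions of an ellipse}
\label{ellipse}

Parametrize an ellipse by
$(c\cosh\xi\cos\vartheta,\;c\sinh\xi\sin\vartheta)$, where $c>0$,
$0\le\xi\le\xi_*$, and $0\le\vartheta\le2\pi$. Its Dirichlet Laplacian has a
real orthonormal basis of eigenfunctions $X(\xi)\,Y(\vartheta)$ whose factors
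are Mathieu functions (see~\cite{meixner-schafke}). They satisfy
\begin{equation}
\label{mathieu}
X''+(\lambda c^2\sinh^2\xi-\mu)\,X=0,\qquad
Y''+(\lambda c^2\sin^2\vartheta+\mu)\,Y=0,
\end{equation}
where $\lambda$ is the eigenvalue and $\mu$ is a separation constant. The
function $Y$ is $2\pi$-periodic, $X(\xi_*)=0$, and $X(0)\,X'(0)=0$.

The last corollary concerns these eigenfunctions themselves, with no
discretization of the Laplacian.

\begin{corollary}
Suppose that $\xi_0<\dots<\xi_{n-1}$ lie in $[0,\xi_*]$, that
$\vartheta_0<\dots<\vartheta_{n-1}$ lie in $[0,2\pi]$, and that consecutive
points differ by at most $\kappa/n$. Suppose that the columns of the
$n^2\times n^2$ matrix $\Phi$ are the values of the first $n^2$ of the above
eigenfunctions on the resulting grid.

Then, after a precomputation, $\Phi$ and $\Phi^\T$ can be applied to precision
$\epsilon$ with at most $C\,n^2\,(\ln n)\,(\ln(n/\epsilon))^{12}$ operations on
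numbers of $C\ln(n/\epsilon)$ bits, where $C$ depends only on the ellipse and
$\kappa$.
\end{corollary}

\begin{proof}
Weyl's law gives $0<\lambda\le Cn^2$ for these eigenfunctions. Multiplying the
equations~(\ref{mathieu}) by $X$ and $Y$, respectively, and integrating by
parts gives
\[
-\lambda c^2\le\mu\le\lambda c^2\sinh^2\xi_*.
\]
Hence $z=(\lambda,\mu)/(C_0n^2)$ lies in the unit ball for a suitable constant
$C_0$.

The vectors $w^1=(X,X'/n)^\T$ and $w^2=(Y,Y'/n)^\T$ solve first-order systems
whose matrices are affine in $z$ and have norms at most $Cn$ for $\|z\|<2$. The
solution operators between consecutive grid points are therefore holomorphic in
$z$. By Gronwall's inequality, they and their inverses have norms at most
$K=\exp(C\kappa)$.

By elliptic regularity, the eigenfunctions and their derivatives of order at
most two are bounded by a fixed power of $n$. The same is then true of
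$\|w^1\|\,\|w^2\|=\|w^1\otimes w^2\|$. After dividing $\Phi$ by a suitable
power $n^C$, we can thus scale the two factors of each column so that
$\sum_k\|w^i_k\|^2\le1$. Theorem~\ref{main_analytic}, with $d=b=2$, $N=n^2$,
and precision $\epsilon\,n^{-C}$, completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{atkinson} F. V. Atkinson, \emph{Multiparameter Eigenvalue Problems,
Vol.~I}, Academic Press, 1972.

\bibitem{beckman} P. G. Beckman, S. F. Potter, and M. O'Neil, \emph{A
butterfly-accelerated manifold harmonic transform}, arXiv:2605.21828.

\bibitem{binyamini-novikov} G. Binyamini and D. Novikov, \emph{The
Yomdin--Gromov algebraic lemma revisited}, arXiv:2009.02082.

\bibitem{candes} E. Cand\`es, L. Demanet, and L. Ying, \emph{A fast butterfly
algorithm for the computation of Fourier integral operators}, Multiscale Model.
Simul., 7 (2009), pp.~1727--1750.

\bibitem{davidson-szarek} K. R. Davidson and S. J. Szarek, \emph{Local operator
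theory, random matrices and Banach spaces}, in Handbook of the Geometry of
Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{desa} C. De Sa, A. Gu, R. Puttagunta, C. R\'e, and A. Rudra, \emph{A
two-pronged progress in structured dense matrix vector multiplication}, SODA
2018; arXiv:1611.01569.

\bibitem{driscoll} J. R. Driscoll, D. M. Healy, Jr., and D. N. Rockmore,
\emph{Fast discrete polynomial transforms with applications to data analysis
for distance transitive graphs}, SIAM J. Comput., 26 (1997), pp.~1066--1099.

\bibitem{ghosh} S. Ghosh, P. Harsha, S. Herdade, M. Kumar, and R. Saptharishi,
\emph{Fast numerical multivariate multipoint evaluation}, arXiv:2304.01191.

\bibitem{griffiths-harris} P. Griffiths and J. Harris, \emph{Principles of
Algebraic Geometry}, Wiley, 1978.

\bibitem{gu-eisenstat} M. Gu and S. C. Eisenstat, \emph{A divide-and-conquer
algorithm for the symmetric tridiagonal eigenproblem}, SIAM J. Matrix Anal.
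Appl., 16 (1995), pp.~172--191.

\bibitem{higham} N. J. Higham, \emph{Accuracy and Stability of Numerical
Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{hoeven-lecerf} J. van der Hoeven and G. Lecerf, \emph{Amortized
multi-point evaluation of multivariate polynomials}, J. Complexity, 74 (2023).

\bibitem{lelong} P. Lelong, \emph{Int\'egration sur un ensemble analytique
complexe}, Bull. Soc. Math. France, 85 (1957), pp.~239--262.

\bibitem{li-tian} P. Li and G. Tian, \emph{On the heat kernel of the Bergmann
metric on algebraic varieties}, J. Amer. Math. Soc., 8 (1995), pp.~857--877.

\bibitem{li-yang} Y. Li, H. Yang, E. Martin, K. Ho, and L. Ying,
\emph{Butterfly factorization}, arXiv:1502.01379.

\bibitem{marshall} N. F. Marshall, O. Mickelin, and A. Singer, \emph{Fast
expansion into harmonics on the disk: a steerable basis with fast radial
convolutions}, SIAM J. Sci. Comput., 45 (2023).

\bibitem{meixner-schafke} J. Meixner and F. W. Sch\"afke, \emph{Mathieusche
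Funktionen und Sph\"aroidfunktionen}, Springer, 1954.

\bibitem{michielssen-boag} E. Michielssen and A. Boag, \emph{A multilevel
matrix decomposition algorithm for analyzing scattering from large structures},
IEEE Trans. Antennas Propag., 44 (1996), pp.~1086--1093.

\bibitem{moroz} G. Moroz, \emph{New data structure for univariate polynomial
approximation and applications to root isolation, numerical multipoint
evaluation, and other problems}, arXiv:2106.02505.

\bibitem{oneil} M. O'Neil, F. Woolfe, and V. Rokhlin, \emph{An algorithm for
the rapid evaluation of special function transforms}, Appl. Comput. Harmon.
Anal., 28 (2010), pp.~203--226.

\bibitem{tygert} M. Tygert, \emph{Recurrence relations and fast algorithms},
Appl. Comput. Harmon. Anal., 28 (2010), pp.~121--128.

\bibitem{tygert3} M. Tygert, \emph{Fast algorithms for spherical harmonic
expansions, III}, arXiv:0910.5435.

\end{thebibliography}

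\end{document}
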